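# Separation of edges under the enhanced total variation flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced total variation (TV) regularization of An, Wu and Yuan adds a backward diffusion of strength $\alpha$ to the TV flow in order to sharpen edges. We ask how long the sharpening takes. Let an arbitrary signal on $N$ pixels be perturbed once by Gaussian noise of level $\sigma$, and suppose that the result has range at most $1/\alpha$. We prove that, with high probability and at every time $t$, any two jumps of the solution are at least $c\alpha t/\log^3(N/(\alpha\sigma))$ pixels apart. Every edge blurred over $W$ pixels is therefore reduced to at most one jump in a time nearly linear in $W$, whatever the rest of the signal looks like. The linear rate is optimal: inside a ramp, every stair has width $\alpha t$ up to logarithmic factors. For the total number of jumps we obtain a bound that is optimal including its logarithm. The conclusions fail without noise, and the threshold $1/\alpha$ is sharp. The analysis is one-dimensional, and it extends to images that vary in one direction up to weak two-dimensional noise.

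**Keywords:** total variation, backward diffusion, edge enhancement, staircase effect, coarsening, smoothed analysis

**AMS subject classifications.** 94A08, 68U10, 34A60, 34F05

## 1 Introduction

Total variation (TV) has been a standard regularizer for signals and images since its introduction by Rudin, Osher and Fatemi [17]. It preserves jumps, but it lowers their contrast and does not steepen a blurred edge. To address the loss of contrast, An, Wu and Yuan [1] studied the *enhanced TV* regularization, which had also been tested in [14]. For a signal $u\in\mathbb R^N$ with increments $d_j=(Du)_j=u_{j+1}-u_j$, it reads
$$\mathcal R_\alpha(u)=\|Du\|_1-\frac\alpha2\|Du\|_2^2,\qquad \alpha>0. \tag{1.1}$$
Its gradient flow, the *enhanced TV flow*, is
$$\dot u_i=p_i-p_{i-1},\qquad p_j\in\operatorname{Sgn}(d_j)-\alpha d_j\quad(1\le j<N),\qquad p_0=p_N=0. \tag{1.2}$$
Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$, and we call $p$ the *flux*. This is the space-discrete, one-dimensional form of
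$$u_t=\nabla\cdot\left(\frac{\nabla u}{|\nabla u|}\right)-\alpha\Delta u,$$
the evolution equation of [1, Appendix A] without its fidelity term.

The theorems of [1] concern reconstruction from few measurements. The flow appears there as motivation, with the suggestion that its backward diffusion deblurs the image. In this paper we make that suggestion quantitative. *Does the flow turn every blurred edge into a single jump, and how long does it take?*

### 1.1 An image processing view of the question

The two terms in (1.2), taken separately, give poor predictions. The TV flow does not move the interior of a monotone edge. A blur of width $W$ corresponds to heat flow for a time of order $W^2$, so backward diffusion alone would need a time of order $W^2/\alpha$ to undo it. Long before then it would have amplified any noise beyond recognition.

Together they behave differently. When the backward diffusion drives an increment to zero, the TV term holds it there, and neighboring pixels merge into plateaus. A plateau of width $\ell$ between upward jumps of heights $d_-$ and $d_+$ has velocity $\alpha(d_--d_+)/\ell$. It moves towards the neighbor that is closer in gray value, and this instability has rate of order $\alpha/\ell$. One may thus guess that plateaus much narrower than $\alpha t$ are gone by time $t$.

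This guess is false for some data, since a plateau can be balanced between its neighbors. Noise should destroy the balance, but it enters only once, at time zero. Each merger then erases one degree of freedom. We must show that enough randomness survives all the mergers, and that mergers elsewhere in the signal cannot keep a narrow plateau in balance.

### 1.2 Contributions

Let $u(0)=\bar u+\sigma g$, where $g$ is a standard Gaussian vector, $\alpha\sigma\le1$, and $\bar u$ is any signal of range at most $1/\alpha$. Theorem 3.3 gives an event of probability at least $1-\delta$ on which the following holds. If the range of $u(0)$ is also at most $1/\alpha$, then
$$|i-j|\ \ge\ \frac{c\,\alpha t}{\log^3\big(N/(\alpha\sigma\delta)\big)}\qquad\text{for all }t\ge0\text{ and all jumps }i\ne j\text{ of }u(t). \tag{1.3}$$
We assume no monotonicity, smoothness or statistical homogeneity of $\bar u$. The bound applies to every pair of jumps, so it describes each edge of the signal individually.

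Theorem 3.4 is a deterministic converse. A jump can collect only a constant multiple of the contrast that initially lay within distance $\lceil\alpha t\rceil$ of it, and the stairs on a ramp have width $O(\lceil\alpha t\rceil)$. The two theorems together quantify the staircase effect for this flow. The time needed to sharpen an edge of width $W$ also breaks ramps into stairs of width $W$, up to logarithms.

Theorem 3.5 bounds the total number of jumps with a single logarithm, and Proposition 3.6 shows that this bound is optimal up to a constant. In particular, an isolated edge of width $W$ with polynomially small noise is sharpened in time $O(W\log W)$ for fixed $\alpha$.

### 1.3 Related works

Backward diffusion has long been used for enhancement, for example in shock filters [15] and in forward-and-backward diffusion [9]. For signals of range less than $1/\alpha$, the flow (1.2) is one of the *stabilized inverse diffusion equations* of Pollak, Willsky and Krim [16]. They established well-posedness and the merging of regions, and Lemma 2.2 below is essentially theirs. The case $\alpha=0$ is analyzed in [3]. The staircases formed by *minimizers* of related nonconvex energies are studied in [8, 10].

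The growth of plateaus is a coarsening process. The method of Kohn and Otto [13] shows that such processes cannot be too fast in a time-averaged sense. It was applied to discrete ill-posed diffusions by Esedoḡlu and Greer [6] and by Esedoḡlu and Slepčev [7]. Bounds in the other direction cannot hold for all data, because unstable equilibria exist. Helmers, Niethammer and Velázquez [11] study a lattice model in which particles vanish, as jumps do here. They prove an upper estimate and describe the search for conditions that guarantee generic coarsening as very hard in general. Eichenberg [5] constructs special solutions of such models with the expected rate, by reversing time and inserting particles. We use the same reversal to parametrize almost all solutions. We know of no earlier result for such dynamics that, like (1.3), bounds the size of the *smallest* domain from below at the scaling rate.

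A narrow balanced plateau is also a saddle of $\mathcal R_\alpha$. In general, gradient descent from a random starting point can need exponential time to pass a sequence of saddles [4]. Jin et al. [12] avoid this by adding fresh noise near each saddle. They compare two trajectories to show that the set of trapped points is thin, and Lemma 4.1 adapts this idea. Our flow is nonsmooth and non-invertible, and it receives no fresh noise. Studying a small random perturbation of an arbitrary input is the viewpoint of smoothed analysis [18].

### 1.4 Outline

Section 2 describes the flow in terms of its jumps. Section 3 states and discusses the results, and Section 4 proves them. Section 5 concludes. Appendix A treats images that vary in one direction.

## 2 Preliminaries

### 2.1 Notation

Throughout, $N\ge2$, logarithms are natural, and $c,C$ are positive absolute constants. The range of a signal is $\operatorname{osc}u=\max u-\min u$. A *site* is an index $j\in\{1,\dots,N-1\}$, and it is a *jump* if $d_j\neq0$. A *plateau* is a maximal interval of pixels on which $u$ is constant.

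The flow (1.2) is a Lipschitz perturbation of the gradient flow of a convex function. It therefore has a unique global, locally Lipschitz solution, which depends continuously on $u(0)$; see [2]. We write $S(t)$ for the set of jumps of $u(t)$ and put
$$n(t)=|S(t)|,\qquad t_*=\inf\{t\ge0:\ \alpha\|Du(t)\|_\infty\ge2\}.$$
Our results hold for $t<t_*$. Lemma 2.2 shows that $t_*=\infty$ whenever $\operatorname{osc}u(0)\le1/\alpha$.

If $u$ solves (1.2), then $t\mapsto\alpha u(t/\alpha)$ solves it with $\alpha=1$ and with the same fluxes. **All proofs are written for $\alpha=1$.**

### 2.2 The Laplacian of a jump set

Let $S=\{j_1<\dots<j_k\}$ be a nonempty set of sites, and put $j_0=0$ and $j_{k+1}=N$. Define a symmetric matrix $A_S$ on $\mathbb R^S$ by
$$\langle z,A_Sz\rangle=\sum_{i=0}^k\frac{(z_{j_{i+1}}-z_{j_i})^2}{j_{i+1}-j_i},\qquad z_0=z_N=0. \tag{2.1}$$
Let $E_S$ be the space of signals whose jumps lie in $S$, and let $P_S$ be the orthogonal projection onto it. If $z$ is extended by zero to all sites, then (2.1) equals $\|P_SD^{\mathrm T}z\|_2^2$. Hence the largest eigenvalue of $A_S$ is
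$$\lambda(S)=\max\{\|D\phi\|_2^2:\ \phi\in E_S,\ \|\phi\|_2=1\}. \tag{2.2}$$
We set $\lambda(\emptyset)=0$.

**Lemma 2.1.**

1. *If $G\subset S$, then $\lambda(G)\le\lambda(S)$. If all denominators in (2.1) are at least $\ell$, then $\lambda(S)\le4/\ell$. In particular $\lambda(S)\le4$.*
2. *Distinct sites $i,j\in S$ satisfy $|i-j|\ge2/\lambda(S)$.*
3. *For every integer $h\ge1$ there is an interval $I$ of at most $h$ sites such that $S\cap I\ne\emptyset$ and $\lambda(S\cap I)\ge\lambda(S)-4/h$.*

*Proof.* Part 1 follows from (2.2) and (2.1). For part 2, with $i<j$, test (2.2) with the normalized indicator of $\{i+1,\dots,j\}$.

For part 3, let $z$ be a unit top eigenvector of $A_S$. Partition $\mathbb Z$ into intervals $I$ of length $h$ with a uniformly random offset, and let $z_I$ be the restriction of $z$ to $S\cap I$. The sum $\sum_I\langle z_I,A_{S\cap I}z_I\rangle$ consists of nonnegative terms. It contains every term of (2.1), except those with $1\le i<k$ for which $j_i$ and $j_{i+1}$ lie in different intervals. Such a separation has probability at most $(j_{i+1}-j_i)/h$. The expected loss is thus at most $h^{-1}\sum_i(z_{j_{i+1}}-z_{j_i})^2\le4/h$. Since $\sum_I\|z_I\|_2^2=1$, some interval has the required property. $\square$

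Write $Q_S=(-1,1)^S$. We regard $Q_\emptyset$ as a point of volume one. The matrix $A_S$ is tridiagonal with negative off-diagonal entries, and $A_S\mathbf 1$ is nonnegative and nonzero. For $\tau>0$, the matrix $e^{-\tau A_S}$ therefore has positive entries and row sums less than one. Consequently,
$$e^{-\tau A_S}\,\overline{Q_S}\subset Q_S\qquad(\tau>0). \tag{2.3}$$

### 2.3 Merging of plateaus

**Lemma 2.2.** *On $[0,t_*)$ the set $S(t)$ is nonincreasing, each jump $j$ keeps its initial sign $\theta_j$ until it vanishes, and all fluxes lie in $[-1,1]$. While $S(t)=S$, the vector $p_S=(\theta_j-\alpha d_j)_{j\in S}$ lies in $Q_S$ and satisfies*
$$\dot p_S=\alpha A_Sp_S. \tag{2.4}$$
*The jump $j$ vanishes when $p_j$ reaches $\theta_j$. If $\operatorname{osc}u(0)\le1/\alpha$, then $t_*=\infty$.*

*Proof.* Start from a state with jump set $S$ and $\|d\|_\infty<2$, so that $p_S\in Q_S$. Solve (2.4), extend $p$ to the other sites by linear interpolation with $p_0=p_N=0$, and define $u$ by $\dot u_i=p_i-p_{i-1}$. Then $d_j$ remains zero off $S$, and $\dot d_j=-(A_Sp_S)_j=-\dot p_j$ on $S$.

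As long as $p_S\in Q_S$, we have $\theta_jd_j\in(0,2)$ on $S$ and $|p_j|\le1$ everywhere. So $u$ is the solution of (1.2). When $p_S$ reaches the boundary of $Q_S$, either some $|d_j|$ equals $2$ and the time is $t_*$, or some jumps vanish and we restart with a smaller set.

While $\operatorname{osc}u\le1$, we have $\theta_jp_j\ge0$ at every jump. A highest plateau then has $p\ge0$ at its left end and $p\le0$ at its right end, so it does not rise. Likewise, a lowest plateau does not fall. Thus the range is nonincreasing if $\operatorname{osc}u(0)<1$. The case of equality follows by continuous dependence. $\square$

### 2.4 Noisy initial signals

**Assumption 2.3.** There is an interval $J$ of $W$ sites outside which the initial increments vanish. The vector $(d_j(0))_{j\in J}$ is Gaussian, with mean $\bar d$ and covariance $\Sigma$ satisfying
$$\|\bar d\|_\infty\le2/\alpha,\qquad\Sigma\succeq\eta^2I,\qquad0<\eta\le1/\alpha.$$

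The main example is *pixel noise*: $u(0)=\bar u+\sigma g$, where $\|D\bar u\|_\infty\le2/\alpha$ and $\alpha\sigma\le1$. The smallest eigenvalue of $DD^{\mathrm T}$ is $4\sin^2(\pi/2N)\ge4/N^2$, so we may take $W=N-1$ and $\eta=\sigma/N$. A second example is an *isolated edge*, that is, a noisy transition of width $W$ between two constant regions.

## 3 Main results

Both probabilistic theorems rest on a proposition which says that mergers never use up the noise. The *history up to time $s$* consists of the initial signs, the sites that have vanished by time $s$, and their exact vanishing times. In particular, it determines $S(s)$. Put
$$K=\frac{10W}{(\alpha\eta)^2},\qquad\varepsilon=\frac1K.$$

**Proposition 3.1.** *Let Assumption 2.3 hold and fix $s\ge0$. Let $\nu$ be the conditional law of $p_S(s)$ given $s<t_*$ and the history up to time $s$, where $S=S(s)\neq\emptyset$. For almost every history,*
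$$\nu\big((1-\varepsilon)Z+\varepsilon q\big)\ge e^{-1}\nu(Z)\qquad\text{for all Borel sets }Z\subset Q_S\text{ and all }q\in Q_S. \tag{3.1}$$

The constant $\varepsilon$ depends neither on $s$ nor on the history.

**Corollary 3.2.** *In the setting of Proposition 3.1, the following hold.*

1. $\nu(Z)\le2K^{|S|}\operatorname{vol}(Z)$.
2. *Let $v\in Q_S$ be nonzero. If $|x|\le\gamma$ whenever $z$ and $z+xv$ both belong to $Z$, then $\nu(Z)\le2K\gamma$.*

### 3.1 Separation of jumps

**Theorem 3.3.** *Let Assumption 2.3 hold and let $0<\delta<1$. With probability at least $1-\delta$, for all $t\in[0,t_*)$ and all distinct $i,j\in S(t)$,*
$$|i-j|\ \ge\ \frac{c\,\alpha t}{\log^3\big(N/(\alpha\eta\delta)\big)}. \tag{3.2}$$

For pixel noise this gives (1.3). In other words, from time $C\alpha^{-1}\ell\log^3(N/(\alpha\eta\delta))$ on, every window of $\ell$ sites contains at most one jump.

The next theorem shows that linear growth in $t$ is the most one can expect. It involves no randomness.

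**Theorem 3.4.** *Let $0<t<t_*$.*

1. *Let $r\ge1$ be an integer with $r\le j\le N-r$. If $u(0)$ is nondecreasing on $\{j-r+1,\dots,j+r\}$, then*
$$0\le d_j(t)\le e^{2\alpha t/r}\big(u_{j+r}(0)-u_{j-r+1}(0)\big). \tag{3.3}$$
2. *Suppose that $0<a\le d_j(0)\le b$ on an interval $R$ of sites, and let $r=\lceil\alpha t\rceil$. If $i<j$ are consecutive jumps of $u(t)$ and $[i-r,j+r]\subset R$, then*
$$j-i\le11\,r\sqrt{b/a}. \tag{3.4}$$
*Moreover, if $i<j$ are any sites of $R$ and $u(t)$ is constant on $\{i+1,\dots,j\}$, then $(j-i)^2\le1+16t/a$.*

Consider a ramp with $a$ and $b$ of order $1/N$, perturbed by noise that is small compared with $a$ but at least a negative power of $N$. The last assertion shows that jumps are present throughout the ramp as long as $t\ll N$. For $\alpha t\ge1$, the bounds (3.2) and (3.4) then determine the width of *every* interior stair up to a factor of order $\log^3(N/\alpha)$.

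### 3.2 The number of jumps

For the total number of jumps one logarithm suffices, and the bound does not involve $N$.

**Theorem 3.5.** *Let Assumption 2.3 hold, let $k\ge1$ be an integer, and let $0<\delta<1$. Then*
$$\mathbb P\big(t<t_*\text{ and }n(t)>k\big)\le\delta^k\qquad\text{whenever}\qquad t\ge\frac{CW}{\alpha k}\log\frac{2W}{\alpha\eta\delta}. \tag{3.5}$$

The case $k=1$ bounds the sharpening time of an isolated edge. If the two constant regions have width at least $\ell_0$, then $u_1$ and $u_N$ move with speed at most $1/\ell_0$, by Lemma 2.2. The remaining jump thus carries the full initial contrast, up to an error of $2t/\ell_0$.

Striped signals show that the logarithm in (3.5) is necessary.

**Proposition 3.6.** *Let $\bar u$ take the values $0$ and $1/\alpha$ alternately on plateaus of width at least $\ell$. Suppose that $\alpha\|u(0)-\bar u\|_2\le\beta\le1/12$. If*
$$t\le\frac{\ell}{8\alpha}\log\frac1{12\beta},$$
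*then $t<t_*$ and every jump of $\bar u$ is a jump of $u(t)$.*

### 3.3 Further discussion

**The role of the noise.** The striped signal of Proposition 3.6 is stationary, since it admits the flux $p=0$. Neither Theorem 3.3 nor Theorem 3.5 therefore has a noiseless version.

**Optimality of the logarithms.** Let $1\le k\le N-2$. Take $k+2$ stripes of width $\ell=\lfloor N/(k+2)\rfloor$, with the last stripe absorbing the remainder. Add pixel noise with $\alpha\sigma\le(24N)^{-2}$. With probability at least $3/4$, Proposition 3.6 applies with $\beta=2\alpha\sigma\sqrt N$. All $k+1$ jumps then survive until time $c\alpha^{-1}\ell\log(N/(\alpha\sigma))$.

For fixed $\delta$, the time in (3.5) is thus optimal up to a constant, for every $k$. The same example shows that the best exponent of the logarithm in (3.2) lies between $1$ and $3$. We do not determine it.

**The threshold $1/\alpha$.** Suppose that the increments alternate in sign and that $y_j=\alpha|d_j|-1>0$ at every site. Then (1.2) gives
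$$\dot y_j=\alpha(y_{j-1}+2y_j+y_{j+1}),\qquad y_0=y_N=0,$$
so all $N-1$ jumps persist forever. These data form an open set, which contains signals of every range greater than $1/\alpha$. Hence the range condition in (1.3) cannot be relaxed.

**Second-order optimality.** Near $u(t)$, the restriction of $\mathcal R_\alpha$ to $E_{S(t)}$ is quadratic, and its Hessian has smallest eigenvalue $-\alpha\lambda(S(t))$. The proof of Theorem 3.3 shows that this eigenvalue is at least $-Ct^{-1}\log^3(N/(\alpha\eta\delta))$ as long as two jumps remain. One initial perturbation thus suffices to escape all the saddles along the trajectory at nearly the natural rate.

## 4 Proofs

### 4.1 Proofs of Proposition 3.1 and Corollary 3.2

*Proof of Proposition 3.1.* Fix the initial signs $\theta\in\{\pm1\}^J$. We use the vanishing times and the final flux as coordinates for the initial flux.

**One merger.** Let $j\in G\subset J$. For $y\in Q_{G\setminus\{j\}}$, let $\hat y\in\overline{Q_G}$ be its extension with $\hat y_j=\theta_j$. Consider the map
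$$(\tau,y)\longmapsto e^{-\tau A_G}\hat y,\qquad \tau>0.$$
By (2.3), the solution of (2.4) started at this point stays in $Q_G$ before time $\tau$ and reaches $\hat y$ at time $\tau$. The map is therefore a bijection onto the set of points whose orbits first leave $Q_G$ through the relative interior of the face $\{p_j=\theta_j\}$.

Its derivative is $e^{-\tau A_G}$ times the matrix whose columns are $-A_G\hat y$ and the coordinate vectors indexed by $G\setminus\{j\}$. The absolute Jacobian is thus $e^{-\tau\operatorname{tr}A_G}\kappa(y)$, where
$$\kappa(y)=\theta_j(A_G\hat y)_j=\frac{1-\theta_jy_{j_-}}{j-j_-}+\frac{1-\theta_jy_{j_+}}{j_+-j}. \tag{4.1}$$
Here $j_\pm$ are the neighbors of $j$ in $G\cup\{0,N\}$, and $y_0=y_N=0$. The function $\kappa$ is affine, and it takes values in $(0,4)$ on the whole cube $Q_{G\setminus\{j\}}$.

Points whose orbits leave through a face of codimension two or more lie in finitely many smooth images of sets of dimension at most $|G|-1$. They form a null set.

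**All mergers.** Prescribe distinct sites $i_1,\dots,i_r\in J$, in the order in which they vanish. Prescribe also the waiting times $\tau_1,\dots,\tau_r>0$, with sum less than $s$. Put
$$S_l=J\setminus\{i_1,\dots,i_l\},\qquad S=S_r,\qquad\tau_{r+1}=s-\sum_{l\le r}\tau_l.$$
Starting from any $z\in Q_S$, apply $e^{-\tau_{r+1}A_S}$ and then the one-merger maps in reverse order. This produces an initial flux $\Psi_\tau(z)\in Q_J$ whose solution has the prescribed history and satisfies $p_S(s)=z$.

By the previous step and induction on $r$, these maps parametrize the event $\{s<t_*\}$ with signs $\theta$ bijectively, up to a null set. Lebesgue measure transforms as
$$\mathrm dp_J(0)=\exp\Big(-\sum_{l=1}^{r+1}\tau_l\operatorname{tr}A_{S_{l-1}}\Big)\prod_{l=1}^r\kappa_l(\tau,z)\ \mathrm d\tau_1\cdots\mathrm d\tau_r\,\mathrm dz. \tag{4.2}$$
For fixed $\tau$, both $\Psi_\tau$ and the factors $\kappa_l$ are affine in $z$, and $0<\kappa_l<4$ on $Q_S$.

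**The conditional density.** Let $\rho$ be the Gaussian density of the initial increments. By (4.2), $\nu$ has a density on $Q_S$ proportional to
$$f(z)=\rho\big(\theta-\Psi_\tau(z)\big)\prod_{l=1}^r\kappa_l(\tau,z).$$
Let $z'=(1-\varepsilon)z+\varepsilon q$. Since $\kappa_l$ is affine and positive on $Q_S$, we have $\kappa_l(\tau,z')\ge(1-\varepsilon)\kappa_l(\tau,z)$. Also,
$$\|\Psi_\tau(z')-\Psi_\tau(z)\|_\infty=\varepsilon\|\Psi_\tau(q)-\Psi_\tau(z)\|_\infty\le2\varepsilon.$$
For $d,d'\in(-2,2)^J$, Assumption 2.3 gives
$$|\log\rho(d)-\log\rho(d')|=\tfrac12\big|\langle d-d',\Sigma^{-1}(d+d'-2\bar d)\rangle\big|\le4W\eta^{-2}\|d-d'\|_\infty.$$
Hence $f(z')\ge e^{-8W\varepsilon/\eta^2}(1-\varepsilon)^rf(z)$.

The map $z\mapsto z'$ has Jacobian $(1-\varepsilon)^{|S|}$, and $r+|S|=W$. Since $\varepsilon=\eta^2/(10W)$ and $\eta\le1$,
$$e^{-8W\varepsilon/\eta^2}(1-\varepsilon)^W\ge e^{-4/5}e^{-2W\varepsilon}\ge e^{-1}.$$
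Integration over $Z$ proves (3.1). $\square$

*Proof of Corollary 3.2.* For a fixed point $y$, the set of $q$ with $y\in(1-\varepsilon)Z+\varepsilon q$ has volume at most $K^{|S|}\operatorname{vol}(Z)$. Integrating (3.1) over $q\in Q_S$ and using Fubini's theorem, we get
$$2^{|S|}e^{-1}\nu(Z)\le K^{|S|}\operatorname{vol}(Z),$$
which implies part 1.

For part 2, take $q=xv$ and integrate over $x\in[-1,1]$. For fixed $y$, the set of $x$ with $y\in(1-\varepsilon)Z+\varepsilon xv$ has diameter at most $K\gamma$. Hence $2e^{-1}\nu(Z)\le K\gamma$. $\square$

### 4.2 Proof of Theorem 3.3

We first show that a set of jumps that is almost as unstable as the whole signal must soon lose a member. Arbitrarily many other jumps may vanish in the meantime.

**Lemma 4.1.** *Fix $s\ge0$ and $T>0$. Condition on $s<t_*$ and on the history up to time $s$, and write $S=S(s)$ and $\lambda=\lambda(S)$. Let $G\subset S$ be a nonempty set, determined by the history, with*
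$$\lambda(G)\ge\lambda-\frac1{2T}. \tag{4.3}$$
*Then the conditional probability that $s+T<t_*$ and $G\subset S(s+T)$ is at most $16KN^{3/2}e^{-\lambda T}$.*

*Proof.* Given the signs, the flux $z\in Q_S$ at time $s$ determines the later evolution up to an additive constant. We fix this constant by giving the signal mean zero, a property that the flow preserves. Let $Z\subset Q_S$ be the set of fluxes for which the event in question occurs.

Let $\phi\in E_G$ be a unit maximizer in (2.2) for $G$. It has mean zero. The vector $v=D\phi/2$ is supported on $G$, and we may regard it as a nonzero element of $Q_S$.

Suppose that $z,\ z+xv\in Z$ with $x\ne0$, and let $u,u'$ be the corresponding solutions. Then $u(s)-u'(s)=\frac x2\phi$. Define
$$w(\tau)=\frac2x\,e^{-\lambda\tau}\big(u(s+\tau)-u'(s+\tau)\big),\qquad0\le\tau\le T.$$
Thus $w(0)=\phi$, and $w(\tau)\in E_S$ by Lemma 2.2. By (2.2), the symmetric form
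$$B(\psi,\chi)=\lambda\langle\psi,\chi\rangle-\langle D\psi,D\chi\rangle$$
is positive semidefinite on $E_S$. Condition (4.3) says that $B(\phi,\phi)\le1/(2T)$.

Write (1.2) as $\dot u=-D^{\mathrm T}\xi+D^{\mathrm T}Du$ with $\xi\in\operatorname{Sgn}(Du)$, and define $\xi'$ likewise. Monotonicity of $\operatorname{Sgn}$ gives $\frac12\frac{\mathrm d}{\mathrm d\tau}\|w\|_2^2\le-B(w,w)$, so
$$\int_0^TB(w,w)\,\mathrm d\tau\le\frac12.$$
All jumps in $G$ survive in both solutions, so $\xi=\xi'$ on the support of $D\phi$. Hence $\frac{\mathrm d}{\mathrm d\tau}\langle\phi,w\rangle=-B(\phi,w)$. The Cauchy–Schwarz inequality, applied to $B$ and then in time, yields
$$\langle\phi,w(T)\rangle\ge1-\Big(T\,B(\phi,\phi)\int_0^TB(w,w)\,\mathrm d\tau\Big)^{1/2}\ge\frac12.$$

On the other hand, $u-u'$ has mean zero. At time $s+T$ its increments have modulus at most $2$, by Lemma 2.2, so its Euclidean norm is at most $2N^{3/2}$. It follows that $|x|\le8N^{3/2}e^{-\lambda T}$. Part 2 of Corollary 3.2 completes the proof. $\square$

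*Proof of Theorem 3.3.* Let $L=\lceil C_0\log(N/(\eta\delta))\rceil$, with a large absolute constant $C_0$.

**A deterministic schedule.** Put
$$\Lambda_i=4\cdot2^{-i},\qquad T_i=2L/\Lambda_i,\qquad i_*=\lceil\log_2N\rceil+1\le N.$$
Divide time into consecutive *phases* $i=0,\dots,i_*-1$. Phase $i$ consists of $4L$ *groups*, each made of $17L$ *rounds* of length $T_i$. It lasts $136L^3/\Lambda_i$. The total duration $s_i$ of the first $i$ phases therefore satisfies
$$s_i<136L^3/\Lambda_i. \tag{4.4}$$

**The exceptional event.** Consider a round $[s,s+T_i]$ and an interval $I$ of sites. Call this pair *bad* if all of the following hold:

- $s+T_i<t_*$ and $\lambda(S(s))>\Lambda_i/2$;
- the set $G=S(s)\cap I$ is nonempty and satisfies (4.3) with $T=T_i$;
- no jump of $G$ vanishes during the round.

By Lemma 4.1, a given pair is bad with probability at most $16KN^{3/2}e^{-L}$. There are at most $68L^2N^3$ pairs, and $K\le10N/\eta^2$. If $C_0$ is large enough, then with probability at least $1-\delta$ no pair is bad. We work on this event.

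**Each phase halves the instability.** We claim that
$$\lambda(S(s_i))\le\Lambda_i\qquad\text{whenever }i\le i_*\text{ and }s_i<t_*. \tag{4.5}$$
For $i=0$ this follows from Lemma 2.1. Suppose that it holds for $i$, that $s_{i+1}<t_*$, and that $\lambda(S(s_{i+1}))>\Lambda_i/2$. By monotonicity, $\lambda(S(t))\in(\Lambda_i/2,\Lambda_i]$ throughout phase $i$. Write $T=T_i$.

We show that each group of this phase lowers $\lambda$ by at least $1/(4T)$. Let $S'$ and $S''$ be the jump sets at the beginning and the end of a group, and suppose that $\lambda(S'')>\lambda(S')-1/(4T)$. Part 3 of Lemma 2.1, with $h=\lceil16T\rceil$, gives an interval $I$ of at most $h$ sites such that $S''\cap I\neq\emptyset$ and
$$\lambda(S''\cap I)\ge\lambda(S'')-\frac1{4T}>\lambda(S')-\frac1{2T}.$$
At the starting time $s$ of each round of the group, we have $S''\subset S(s)\subset S'$. Hence $S(s)\cap I$ satisfies (4.3). Since no pair is bad, $I$ loses a jump in each of the $17L$ rounds, and so $|S'\cap I|\ge17L+1$.

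However, by part 2 of Lemma 2.1, the sites of $S'$ are at least $2/\Lambda_i$ apart. Therefore
$$|S'\cap I|\le1+(h-1)\Lambda_i/2\le1+16L,$$
which is impossible.

The $4L$ groups thus lower $\lambda$ by at least $L/T=\Lambda_i/2$ in total. This contradicts $\lambda(S(s_{i+1}))>\Lambda_i/2$ and proves (4.5).

**Conclusion.** Let $t<t_*$. If $s_i\le t<s_{i+1}$, then (4.4) gives $t<272L^3/\Lambda_i$. By (4.5) and Lemma 2.1, any two jumps of $u(t)$ are at distance at least
$$\frac2{\Lambda_i}>\frac t{136L^3}.$$
If $t\ge s_{i_*}$, two jumps would be at least $2/\Lambda_{i_*}\ge N$ apart, so there is at most one. This proves (3.2). $\square$

### 4.3 Proof of Theorem 3.4

**Heights.** By Lemma 2.2, the signal remains nondecreasing on the given window. We may assume that $d_j(t)>0$, so that $p_j=1-d_j$ on $[0,t]$. The quantity
$$\Phi=\sum_{x=1}^r(u_{j+x}-u_{j+1-x})$$
satisfies $\Phi\ge rd_j$. Since all fluxes are at most one,
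$$\dot\Phi=p_{j+r}-2p_j+p_{j-r}\le2d_j\le2\Phi/r.$$
Moreover, $\Phi(0)\le r\,(u_{j+r}(0)-u_{j-r+1}(0))$. Gronwall's inequality gives (3.3).

**Widths.** Let $i<j$ be sites of $R$ such that $u(t)$ is constant on $\{i+1,\dots,j\}$. Put $\ell=j-i$ and $m=\lfloor\ell/2\rfloor$, and consider
$$F=\sum_{x=1}^m(u_{j-m+x}-u_{i+x}).$$
Then
$$F(t)=0,\qquad F(0)\ge am(\ell-m)\ge\frac{a(\ell^2-1)}4,\qquad\dot F=p_i+p_j-p_{i+m}-p_{j-m}.$$
The bound $\dot F\ge-4$ gives $\ell^2\le1+16t/a$.

Now suppose that $i$ and $j$ are jumps of $u(t)$ and that $[i-r,j+r]\subset R$. By (3.3), both $d_i$ and $d_j$ are at most $2e^2rb$ on $[0,t]$. Hence $\dot F\ge-d_i-d_j\ge-4e^2rb$. Since $t\le r$, we obtain
$$\ell^2\le1+16e^2r^2b/a\le121\,r^2b/a.\qquad\square$$

### 4.4 Proofs of Theorem 3.5 and Proposition 3.6

*Proof of Theorem 3.5.* Choose $L=C_1\log(2W/(\eta\delta))$, with $C_1$ so large that
$$K(2+4LW)\le e^{L/2}\qquad\text{and}\qquad L\ge\log(4/\delta).$$
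Fix $s\ge0$ and an integer $m\ge1$, and put $T=LW/m$. We claim that
$$\mathbb P\big(s+T<t_*,\ n(s)\le2m,\ n(s+T)>m\big)\le2e^{-Lm}. \tag{4.6}$$

Condition on $s<t_*$ and on the history up to time $s$, with $S=S(s)$ and $m<n=|S|\le2m$. Let $Z\subset Q_S$ be the set of fluxes for which the event occurs. Any set $G\subset J$ with more than $m$ sites has at least $m$ interior gaps, of total length at most $W$. By (2.1) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}A_G\ge2m^2/W.$$

We compute the volume of $Z$ from (4.2), with $S$ in place of $J$ and $T$ in place of $s$. There are $n!/(n-r)!$ ordered choices of $r$ vanishing sites. The waiting times range over a simplex of volume $T^r/r!$, the final flux ranges over a cube of volume $2^{n-r}$, and each $\kappa_l$ is at most $4$. Thus
$$\operatorname{vol}(Z)\le e^{-2Tm^2/W}\sum_{r=0}^n\binom nr(4T)^r2^{n-r}=e^{-2Lm}(2+4T)^n.$$
Part 1 of Corollary 3.2 now gives
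$$\nu(Z)\le2\big(K(2+4LW)\big)^{2m}e^{-2Lm}\le2e^{-Lm},$$
which proves (4.6).

Choose $i\ge0$ with $2^{i+1}k\ge W$. Starting at time zero, apply (4.6) on consecutive time intervals with $m=2^ik,\ 2^{i-1}k,\ \dots,\ k$. Their total length is at most $2LW/k$. The total failure probability is at most
$$\sum_{l\ge0}2e^{-L2^lk}\le4e^{-Lk}\le\delta^k.$$
Since $n(t)$ is nonincreasing on $[0,t_*)$, (3.5) follows. $\square$

*Proof of Proposition 3.6.* Let $G$ be the jump set of $\bar u$, and put
$$v=u-\bar u,\qquad V=\sum_{j\notin G}|(Dv)_j|.$$
As long as $\|v\|_2\le1/12$, we have $\|Dv\|_\infty\le1/6$. The jumps in $G$ then keep their signs, all increments have modulus at most $7/6$, and $p=-Dv$ on $G$. Therefore
$$\frac12\frac{\mathrm d}{\mathrm dt}\|v\|_2^2=-\langle p,Dv\rangle=\|Dv\|_2^2-V.$$

Let $v'=v-P_Gv$. On each plateau of $\bar u$, the values of $|v'|$ are bounded by the variation of $v$ on that plateau. Hence $\|Dv'\|_1\le3V$. Also $\|Dv'\|_\infty\le2\|v\|_2\le1/6$, so $\|Dv'\|_2^2\le V/2$. By part 1 of Lemma 2.1,
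$$\|Dv\|_2^2\le2\|DP_Gv\|_2^2+2\|Dv'\|_2^2\le\frac8\ell\|v\|_2^2+V.$$
Thus $\|v(t)\|_2\le\beta e^{8t/\ell}$ until the right-hand side reaches $1/12$. $\square$

## 5 Conclusions

After a single small random perturbation, the enhanced TV flow keeps all its jumps at a mutual distance of order at least $\alpha t$, up to logarithms. It therefore reduces each blurred edge to at most one jump in a time nearly proportional to its width. The same length is the width of the stairs that the flow creates on ramps, so the product $\alpha t$ governs both the sharpening and its side effect.

Three questions remain open. The first is whether (3.2) holds with a single logarithm. The second concerns the flow with a fidelity term, and the third concerns general two-dimensional images. In the last two settings plateaus can split as well as merge, and the parametrization (4.2) no longer applies.

## Appendix A. Images that vary in one direction

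Let $X(t)\in\mathbb R^{N\times N}$ follow the gradient flow of the anisotropic regularization $\|\nabla X\|_1-\frac\alpha2\|\nabla X\|_2^2$ of [1]. Let $u(t)$ solve (1.2), starting from the row means $u_i(0)=N^{-1}\sum_jX_{ij}(0)$.

**Proposition A.1.** *Suppose that $\operatorname{osc}u(0)\le1/\alpha$, that $|d_i(0)|\ge a>0$ at every site, and that $|X_{ij}(0)-u_i(0)|\le a/(16N)$ for all $i,j$. Then $X_{ij}(t)=u_i(t)$ for all $t\ge a/8$.*

*Proof.* Take $\alpha=1$, so that $a\le1$. Let $\mathrm{TV}_2$ denote the total variation within the rows, and let $Y$ solve
$$\dot Y\in-\partial\mathrm{TV}_2(Y)+\nabla^{\mathrm T}\nabla Y,\qquad Y_{ij}(0)=X_{ij}(0)-u_i(0).$$
The row sums of $Y$ solve a homogeneous linear system with zero initial data, so they remain zero.

Put $M=\|Y\|_\infty$, and consider a time at which $M>0$ and both $Y$ and $M$ are differentiable. By symmetry, assume that $Y$ attains the value $M$. Choose a maximal run of pixels with this value in one row. Each pixel of the run has derivative $\dot M$. The run is not the whole row, because the row sum is zero. Summing the equation over the run and dividing by its length gives
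$$\dot M\le-\frac1N+8M.$$
Since $M(0)\le a/(16N)$, it follows that $\dot M\le-1/(2N)$ while $M>0$. Hence $Y$ vanishes by time $a/8$.

By Lemma 2.2, $|\dot d_i|\le4$, so $|d_i(t)|\ge a/2>2M(t)$ on $[0,a/8]$. On this interval, the differences of $u_i+Y_{ij}$ between adjacent rows have the same signs as those of $u$. Thus $u_i+Y_{ij}$ solves the two-dimensional flow there, and by uniqueness it equals $X_{ij}$. From time $a/8$ on, the image with constant rows $u_i(t)$ is itself the solution. $\square$

For example, let $X_{ij}(0)=\bar u_i+\sigma g_{ij}$ with independent standard Gaussian variables $g_{ij}$. Suppose that $|(D\bar u)_i|\ge2a$ at every site, that $\operatorname{osc}\bar u\le1/\alpha-a$, and that $\sigma\le ca/(N\sqrt{\log N})$. Then the hypotheses of Proposition A.1 hold with probability at least $1-1/N$. The row means carry pixel noise of level $\sigma/\sqrt N$, so Theorems 3.3–3.5 describe the image $X(t)$ for all $t\ge a/8$.
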